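# A Short Proof of a Corrected Stability Theorem for Probe-and-Release Platoon Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Xiong, Johansson and Jin state that their probe-and-release algorithm keeps both estimation errors and traffic queues bounded at a highway bottleneck. Their proof relies on two unproved assertions: every probe reaches its set point, and a release phase with small errors attains a certain mean outflow. We show by example that the stability claim is false as printed. Taking the two assertions as hypotheses, and making some tacit conventions explicit, we derive their error bound and stability from two short lemmas. No compound Lyapunov function or Markov chain theory is needed. Stability requires a condition on the length of the release phase, which is weaker than the one their proof uses. Under explicit restrictions on demand, parameters and initial data, we also prove both conclusions without assuming either assertion.

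## I. Introduction

### A. Motivation and background

A highway bottleneck loses capacity once its queue exceeds a critical value. Delaying platoons of connected and autonomous vehicles (CAVs) can limit this loss, but the critical value is seldom known. The probe-and-release algorithm of Gao et al. [1] therefore works in rounds. Each round samples the flow function, updates four estimates, and then releases waiting platoons according to those estimates.

The main result [1, Theorem 1] bounds the mean-square estimation error and gives three conditions for stability. This paper seeks a simpler proof. The stability claim turns out to be false as printed, so no proof at that strength exists. We prove a corrected version that contains everything the argument of [1] would give.

### B. Related work

Jin et al. [2] and Čičić et al. [3] studied platoon coordination with known parameters. For unknown parameters, the only proof of the theorem in question that we know is the original one. It applies Foster–Lyapunov theory [4] to $(\|x\|_1+1)\|e\|_2^2+\beta\|x\|_1^2$, where $x$ is the traffic state and $e$ the error. This requires tuning $\beta$, treating three regions of the state space, and computing one-round improvement rates for two running maxima.

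We keep from [1] the sampling at the ends of rounds, the variance computation, and the distinction between small and large errors. We replace the rest by conditioning on the queue several rounds earlier. That device is standard in multi-slot drift analysis; see Tassiulas [5] and the decaying memory property of Neely [6]. Appendix A also borrows Lindley's recursion [7] and the order-up-to view of delayed control from inventory theory [8].

### C. Our contributions

First, we give the short proof (Theorem 1), assuming exact probing and the release rate asserted in [1]. The estimates forget their past within a fixed number of rounds, during which the queue changes by a bounded amount. Hence it suffices that arrivals be smaller than the service supplied by rounds with small errors.

Second, we prove exact probing and an explicit release rate under restrictions on the parameters and initial data (Proposition 1). This rate is below the breakdown capacity, but it suffices for the parameters of the case study in [1].

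Finally, we construct an unstable system that meets all the printed hypotheses (Proposition 2).

Section II recalls the model and the algorithm. Section III contains the theorem and its entire proof. Section IV examines the added assumptions, and Section V concludes.

## II. Model Formulation and Algorithm Design

The model and the algorithm are those of [1]. We abbreviate $x_0^{\rm clean}$, $b_s$, $T_{{\rm clean},i}$ and $T_{\rm release}$ to $c$, $b$, $T_i$ and $T_r$.

### A. Demand and capacity models

The non-CAV demand $A(t)\in[0,A_{\max}]$, the CAV demand $B(t)\in[0,B_{\max}]$ and the noise $\varepsilon(t)$ are independent i.i.d. sequences. The mean demand is $d=\bar A+\bar B$. The noise has a density, mean zero and variance $\sigma_\varepsilon^2$, and the endpoints of its support are $\pm\varepsilon_{\max}$.

Let $0<\alpha<1$, $D=x^{\rm c}-c$, $Q=c+\alpha D$ and $0<R\le Q$. A queue $x_0$ discharges

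$$
F(t)=\begin{cases}
x_0, & x_0\le c,\\
c+(\alpha+\varepsilon(t)/D)(x_0-c), & c<x_0\le x^{\rm c},\\
R+\varepsilon(t), & x_0>x^{\rm c}.
\end{cases}
$$

Setting the noise to zero gives the mean flow $f(x_0)$. It is assumed that $\varepsilon_{\max}\le(1-\alpha)D$, so $F_{\max}=Q+\varepsilon_{\max}\le x^{\rm c}$. The controller knows $c$, $x^{\min}$ and $x^{\max}$, where $0<c<x^{\min}<x^{\rm c}\le x^{\max}$.

### B. Fluid queuing model with control

The state $x=[x_0,\dots,x_s,q]^{\rm T}$, with $s\ge1$, lists the queue, the traffic in transit and the waiting CAVs. With $b(t)$ CAVs admitted and $u(t)=A(t)+b(t)$,

$$
\begin{aligned}
x_0(t+1)&=x_0(t)+x_1(t)-F(t), & x_i(t+1)&=x_{i+1}(t)\quad(1\le i<s),\\
x_s(t+1)&=u(t), & q(t+1)&=(q(t)+B(t)-b(t))_+ .
\end{aligned}
$$

The positive part matters only when a probe requests more CAVs than are available. The analysis in [1] treats every probe as delivered, so we let any shortfall be supplied from outside. Otherwise $R$ could not be learned when, for example, $B\equiv0$. No shortfall occurs in our counterexample.

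The system is *stable* if

$$
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathrm E\|x(\tau)\|_1\le Z \tag{1}
$$

for some $Z<\infty$ that does not depend on the initial condition.

### C. Probe-and-release algorithm

Fix $\gamma\in(0,1/4)$. For the constant $\delta_1$ below, [1] defines

$$
\begin{gathered}
M=\lceil s(Q-R+\varepsilon_{\max})/\delta_1\rceil+s,\qquad
\xi_0=\Big[c+\tfrac{D}{1-2\sqrt\gamma},\,Q,\dots,Q,\,(M-s-1)Q\Big]^{\rm T},\\
\tilde R=\frac1M\sum_{m=1}^M\mathrm E[f(x_0(m))\mid x(0)=\xi_0].
\end{gathered}
$$

**Assumption 1.** The controller knows positive constants with

$$
\delta_1\le\min\{c,R-\varepsilon_{\max}\}-A_{\max},\qquad
\delta_2\le\tilde R-d,\qquad \Lambda\ge A_{\max}+B_{\max}.
$$

*1) Probing phase.* Episodes $i=1,2,3$ use the intervals $[c,x^{\min}]$, $[x^{\min},x^{\max}]$ and $[x^{\max},1.5x^{\max}]$. Each consists of $k$ probes. A probe draws $x^{\rm set}$ uniformly and independently from the interval and applies $b(t)=x^{\rm set}-A(t)$. It is followed by $T_i=\lceil(y_i-c)/\delta_1\rceil$ *idle* steps with $b=0$, where $y_i$ is the right endpoint of the interval. Its sample is the pair $(x_0,F)$ at time $t+s+1$.

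The estimates are updated as follows, with $0<\lambda<1$.

- Each sample of episode 1 replaces $\hat\alpha$ by $(1-\lambda)\hat\alpha+\lambda(F-c)/(x_0-c)$.
- Each sample of episode 2 replaces $\hat F_{\max}$ by $\max\{\hat F_{\max},F\}$.
- Each sample of episode 3 replaces $\hat R$ by $(1-\lambda)\hat R+\lambda F$.
- After episode 3, $\hat\varepsilon_{\max}$ is raised to half the range of its $k$ outflows, if that is larger.

We take $k\ge2$, $0\le\hat F_{\max}[0]\le F_{\max}$ and $0\le\hat\varepsilon_{\max}[0]\le\varepsilon_{\max}$. These conventions are tacit in [1]: a single sample has range zero, and a running maximum cannot decrease. As in the analysis there, the estimates are never reset. Let $e[n]$ collect the four relative errors after round $n$; for example, $e_R=(\hat R-R)/R$.

*2) Release phase.* Using the updated estimates, put $\hat Q=\hat F_{\max}-\hat\varepsilon_{\max}$ and $\hat x^{\rm c}=c+(\hat Q-c)/\hat\alpha$. Let $\hat f(z)$ equal $z$ for $z\le c$, equal $c+\hat\alpha(z-c)$ for $c<z\le\hat x^{\rm c}$, and equal $\hat R$ otherwise. At time $t$, the controller predicts $x_0(t+\ell)$ by

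$$
z_0=x_0(t),\qquad z_{\ell+1}=z_\ell-\hat f(z_\ell)+x_{\ell+1}(t)\quad(0\le\ell<s). \tag{2}
$$

It applies $b(t)=\min\{(b^*(t))_+,\,q(t)+B(t)\}$, where

$$
b^*(t)=\hat x^{\rm c}-z_s+\hat f(z_s)-A(t). \tag{3}
$$

There are $T_r$ such steps, followed by $T_4=\lceil((s+1)x^{\max}-c)/\delta_1\rceil>s$ idle steps. Here

$$
T_r=\Big\lceil\frac{(\mu_1-1)\Lambda T_0}{\Lambda+\mu_1\delta_2}\Big\rceil,\qquad
T_0=3k+k(T_1+T_2+T_3)+T_4, \tag{4}
$$

and $\mu_1<-\Lambda/\delta_2$ is a design constant. A round lasts $T=T_0+T_r$ steps. We write $\mathcal F_n$ for the history of the first $n$ rounds.

The next two statements are used without proof in [1]. The first appears in its Section II-C. The second appears, with $H_0=TQ$, in the second case of its Section III-B.

**Assumption 2 (Exact probing).** Every probe launched at a time $t$ finds $x_0(t+s)\le c$, so that $x_0(t+s+1)=x^{\rm set}$.

**Assumption 3 (Release rate).** There is a constant $H_0$ such that, whenever $\|e[n]\|_2^2<4\gamma$ and $\|x(nT)\|_1\ge H_0$, the expected outflow over the next $T_r$ release steps, given $\mathcal F_n$, is at least $T_r\tilde R$.

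Each result below, including the uniformity of $Z$ in (1), concerns the initial conditions for which its hypotheses hold.

## III. Stability Analysis

Put $\rho=(1-\lambda)^{2k}$ and

$$
Y=\Big(\frac1{R^2}+\frac1{\alpha^2D^2}\Big)\frac{\lambda\sigma_\varepsilon^2}{2-\lambda}.
$$

Under Assumption 1, the theorem of [1] claims the error bound (6) below. It also claims stability when (i) $d<\tilde R$, (ii) $A_{\max}<\min\{c,R-\varepsilon_{\max}\}$, and (iii) a bound on $\sigma_\varepsilon^2$ holds, which rearranges to

$$
(1-\rho)Y<\frac{\delta_2}{\Lambda+\delta_2}\,\kappa,\qquad
\kappa=\gamma\min\Big\{1-\rho,\frac{7p}{16},\frac{7p'}{16}\Big\}. \tag{5}
$$

Here $p$ and $p'$ are positive probabilities, defined in [1, Appendix B], that do not depend on $\lambda$. Conditions (i) and (ii) already follow from Assumption 1.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\limsup_{N\to\infty}\frac1N\sum_{n=0}^N\mathrm E\|e[n]\|_2^2\le Y. \tag{6}
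$$

*If Assumption 3 also holds, the system is stable whenever*

$$
Td<\Big(1-\frac{Y}{4\gamma}\Big)T_r\tilde R. \tag{7}
$$

*Each of the following implies (7):*

*(a) $Y<4\gamma/(1-\mu_1)$;*

*(b) condition (iii) and $1-\mu_1\le4(1+\Lambda/\delta_2)$;*

*(c) condition (iii) and $d\le3\Lambda/4$.*

Inequality (7) compares the arrivals in a round with the release outflow, discounted by a bound on the fraction of rounds with large errors.

The proof in [1] does not use (5) as printed. It uses (5) with the smaller factor $1/(1-\mu_1)$ in place of $\delta_2/(\Lambda+\delta_2)$, and this forces $Y<\gamma/(1-\mu_1)$. Thus (a) covers every case treated by that proof, with a factor of four to spare. Under (iii) itself, (b) can always be arranged by choosing $\mu_1$, and (c) allows every admissible $\mu_1$. We do not know whether Assumptions 1–3 and (iii) give stability when (7) fails.

### A. Convergence of estimation errors

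**Lemma 1.** *Under Assumption 2, there are $\eta_m\to0$ and $n_0$ such that*

$$
\mathrm E\big[\|e[n+m]\|_2^2\mid\mathcal F_n\big]\le Y+\eta_m\qquad(n\ge n_0,\ m\ge1).
$$

*Only $n_0$ depends on the initial condition.*

*Proof.* By Assumption 2, each sample depends only on its own set point and noise value. Unrolling the update gives

$$
e_R[n+m]=(1-\lambda)^{km}e_R[n]+\frac\lambda R\sum_{j=0}^{km-1}(1-\lambda)^j\varepsilon_j ,
$$

where the $\varepsilon_j$ are i.i.d. noise values independent of $\mathcal F_n$. Applied from round $0$, this formula shows that $|e_R[n]|\le1+\varepsilon_{\max}/R$ from some deterministic $n_0$ on. For such $n$,

$$
\mathrm E\big[e_R[n+m]^2\mid\mathcal F_n\big]\le\rho^m\Big(1+\frac{\varepsilon_{\max}}R\Big)^2+\frac{\lambda\sigma_\varepsilon^2}{(2-\lambda)R^2}.
$$

In episode 1 we have $(F-c)/(x_0-c)=\alpha+\varepsilon/D$, so the same holds for $e_\alpha$ with $\alpha D$ in place of $R$. The two variance terms add up to $Y$.

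Each of the other two estimates lies between its true value and the largest of the $m$ candidates from rounds $n+1,\dots,n+m$. These candidates are bounded, i.i.d. and independent of $\mathcal F_n$, and their essential supremum is the true value. By bounded convergence, their maximum tends to that value in mean square, at a rate that does not depend on $n$ or on the past. ∎

Taking $n=n_0$ and $m\to\infty$ gives $\limsup_n\mathrm E\|e[n]\|_2^2\le Y$, and hence (6).

### B. Boundedness of traffic states

**Lemma 2.** *Let $X_n\ge0$ and $I_n\in\{0,1\}$ be adapted to $\mathcal F_n$, with $X_0$ constant and $|X_{n+1}-X_n|\le C$. Let $a,K,H,\pi\ge0$ satisfy $K\pi<a$, and let $m\ge1$ be an integer. Suppose that, for all large $n$,*

$$
\mathrm E[X_{n+1}-X_n\mid\mathcal F_n]\le-a+KI_n\ \text{ on }\{X_n\ge H\},
\qquad \mathrm E[I_n\mid\mathcal F_{n-m}]\le\pi .
$$

*Then $\limsup_N\frac1N\sum_{n<N}\mathrm EX_n\le C'/(a-K\pi)$, where $C'=C^2/2+H(C+a)+2K\pi mC$.*

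*Proof.* Since $|X_n-X_{n-m}|\le mC$, conditioning on $\mathcal F_{n-m}$ gives

$$
\mathrm E[X_nI_n]\le\mathrm E[(X_{n-m}+mC)I_n]\le\pi(\mathrm EX_n+2mC)
$$

for large $n$. Expanding the square, we obtain

$$
\begin{aligned}
\tfrac12\mathrm E[X_{n+1}^2-X_n^2]
&\le\mathrm E[X_n(-a+KI_n)]+H(C+a)+\tfrac12C^2\\
&\le-(a-K\pi)\mathrm EX_n+C',
\end{aligned}
$$

where $H(C+a)$ accounts for the event $X_n<H$. Sum over $n$ and divide by $N$. ∎

*Proof of stability in Theorem 1.* Let $X_n=\|x(nT)\|_1$, and let $I_n$ indicate the event $\|e[n]\|_2^2\ge4\gamma$. Within a round, $\|x\|_1$ changes by at most $C=T(\Lambda+1.5x^{\max})$. It therefore suffices to bound the averages of $\mathrm EX_n$.

By Assumption 2, everything on the road at time $nT$ leaves within $s+1$ steps, so

$$
q(nT)\ge\|x(nT)\|_1-(s+1)F_{\max}. \tag{8}
$$

Hence, for a large enough constant $H\ge H_0$, the next $3k$ probes have no shortfall when $X_n\ge H$. On that event, conservation of vehicles and Assumption 3 give

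$$
\mathrm E[X_{n+1}-X_n\mid\mathcal F_n]\le Td-T_r\tilde R\,(1-I_n).
$$

Take $K=T_r\tilde R$ and $a=K-Td$. By Lemma 1 and Markov's inequality, we may take $\pi=(Y+\eta_m)/(4\gamma)$. By (7), $K\pi<a$ for large $m$, and Lemma 2 proves (1).

It remains to check (a)–(c). From (4) and $\tilde R\ge d+\delta_2$,

$$
\frac{Td}{T_r\tilde R}\le\frac{-\mu_1(\Lambda+\delta_2)}{(1-\mu_1)\Lambda}\cdot\frac{d}{d+\delta_2}
=\Big(1-\frac1{1-\mu_1}\Big)\Big(1-\frac{\delta_2(\Lambda-d)}{\Lambda(d+\delta_2)}\Big).
$$

Both factors on the right lie in $[0,1]$. Under (a), the first is less than $1-Y/(4\gamma)$. Condition (iii) gives $Y<\gamma\delta_2/(\Lambda+\delta_2)$, so (b) implies (a). Under (c), the second factor is at most $1-\delta_2/(4(\Lambda+\delta_2))<1-Y/(4\gamma)$. ∎

## IV. Validation of the Assumptions

The two results of this section are proved in the Appendix. Neither is used in Section III.

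### A. An explicit criterion

**Proposition 1.** *Let $\delta_1$ and $\Lambda$ be as in Assumption 1, and let $\delta_2>0$. Suppose that $\varepsilon_{\max}<\alpha D$ and*

$$
c+\frac{F_{\max}-c}{\alpha-\varepsilon_{\max}/D}+(s+1)F_{\max}\le(s+1)x^{\max}. \tag{9}
$$

*Suppose that initially $x_0\le c$, $x_1=\dots=x_s=0$, and*

$$
|\hat\alpha-\alpha|\le\varepsilon_{\max}/D,\qquad|\hat R-R|\le\varepsilon_{\max}. \tag{10}
$$

*Then Assumption 2 and the bound (6) hold. Moreover, with $R_0=\min\{R-\varepsilon_{\max},\,Q-2\varepsilon_{\max}\}$, the system is stable if*

$$
T_0\bar B<T_r(R_0-d). \tag{11}
$$

*If $\delta_2\le R_0-d$, then (11) holds for every admissible $\mu_1$ and $\lambda$.*

Inequality (9) can be met by enlarging the prior bound $x^{\max}$. Condition (10) holds if $\hat\alpha$ and $\hat R$ each start from one exact sample. Condition (iii) is not needed.

The case study in [1] has $s=7$, $c=9$, $x^{\max}=20$, $\alpha=0.65$, $Q=14$, $R=10.5$, $\varepsilon_{\max}=2$, $\bar A=\bar B=3.6$ and $T_0=99$. The left side of (9) is below $155$, and the right side is $160$. Since $R_0=8.5$, (11) holds for $T_r\ge275$, and the value used there is $327$. That fluid model is therefore stable from the initial conditions of Proposition 1.

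### B. A counterexample to the printed statement

**Proposition 2.** *There is a system that satisfies Assumptions 1 and 2 and conditions (i)–(iii), and in which no probe has a shortfall, such that for every admissible $\mu_1$,*

$$
\mathrm E\|x(t)\|_1\ge t/5000\quad\text{for all large }t.
$$

The number $\tilde R$ is computed from a congested initial state, and in the example it equals $R$. An accurate controller instead holds the queue near $x^{\rm c}$. Noise then often pushes the queue below $x^{\rm c}$, where the flow can be less than $R$ if the capacity drop is small. Thus Assumption 3 cannot be removed from Theorem 1.

## V. Concluding Remarks

Given exact probing and the release rate asserted in [1], one conditional second-moment bound yields the error bound and, under (7), stability. The asserted rate can fail, and the printed theorem fails with it. Section III never uses the formula for $\tilde R$, so any valid release rate may be substituted. It would be useful to find conditions that guarantee a rate above $R$.

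## Appendix

### A. Proof of Proposition 1

Put $S=(s+1)x^{\max}$. Summing (2) puts (3) in order-up-to form:

$$
\sum_{i=0}^sx_i(t)+A(t)+b^*(t)=\hat x^{\rm c}+\sum_{\ell=0}^s\hat f(z_\ell). \tag{12}
$$

As long as all probes have been exact, (10) persists, because the updates are convex combinations. Then $0<\hat\alpha\le1$ and $\hat f\le F_{\max}$, and (9) bounds the right side of (12) by $S$.

*1) Exact probing.* The sequence $v(\tau)=x_0(\tau+s)$ satisfies

$$
v(\tau+1)=v(\tau)-\Phi_\tau(v(\tau))+u(\tau), \tag{13}
$$

where $\Phi_\tau$ is the flow function with noise $\varepsilon(\tau+s)$. We have

$$
\Phi_\tau(z)=z\ \ (z\le c),\qquad
\Phi_\tau(z)\ge\min\{c,R-\varepsilon_{\max}\}\ge A_{\max}+\delta_1\ \ (z>c). \tag{14}
$$

An idle step therefore gives $v(\tau+1)\le\max\{c,v(\tau)-\delta_1\}$. A probe launched with $v\le c$ is exact, and its $T_i$ idle steps restore $v\le c$.

A release step with $b(\tau)>0$ has $b(\tau)\le b^*(\tau)$, so (12) gives $v(\tau+1)\le\sum_ix_i(\tau)+u(\tau)\le S$. Thus $v\le S$ when the release steps end, and the last $T_4$ steps restore $v\le c$. Since $v(0)=0$, induction over rounds proves Assumption 2. Lemma 1 then gives (6).

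*2) Release rate.* Consider a round that starts with $q\ge TS$ and whose updated estimates satisfy $\hat Q\ge c$. No step requests more than $S$ CAVs, so $b\ge b^*$ at every release step. Put $r=\min\{R-\varepsilon_{\max},\hat Q-2\varepsilon_{\max}\}$. We claim that both $\Phi=\Phi_\tau$ and $\Phi=\hat f$ satisfy

$$
z-\Phi(z)\le\max\{z,\hat x^{\rm c}\}-r. \tag{15}
$$

The left side is nondecreasing on $z\le\hat x^{\rm c}$, so it suffices to show $\Phi(z)\ge r$ for $z\ge\hat x^{\rm c}$. This is immediate for $\hat f$ by (10), and for $\Phi_\tau$ when $z>x^{\rm c}$. For $\hat x^{\rm c}\le z\le x^{\rm c}$, (10) gives

$$
\Phi_\tau(z)\ge c+(\hat\alpha-2\varepsilon_{\max}/D)(z-c)\ge\hat Q-2\varepsilon_{\max}.
$$

Let $t_0$ be the first release step, and put $W(t)=\sum_{\tau=t_0}^{t-1}(u(\tau)-r)$. We show by induction that $W(t)\ge0$ for $t_0\le t\le t_0+T_r$.

Suppose this holds up to a release step $t$. Replace the values $v(t-s),\dots,v(t)$ by the predictions $z_0,\dots,z_s$ made at time $t$. The new sequence satisfies (13), with $\hat f$ in place of $\Phi_\tau$ for $\tau\ge t-s$. The function $\hat f$ also satisfies (14), and since $T_4>s$, no value from an earlier round's release steps has changed. The argument of part 1 therefore gives $v(t_0)\le c\le\hat x^{\rm c}$ for the new sequence too.

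Now (13), (15) and $W\ge0$ give $v(\tau)\le\hat x^{\rm c}+W(\tau)$ successively for $\tau=t_0,\dots,t$. As $z_s=v(t)$, (3) and (15) yield

$$
u(t)\ge\hat x^{\rm c}-\big(z_s-\hat f(z_s)\big)\ge r-W(t).
$$

Hence $W(t+1)\ge0$, which completes the induction. The release steps thus admit at least $rT_r$ vehicles.

*3) Stability.* By (11), we can choose $0<\zeta\le Q-c$ with $a=T_r(R_0-\zeta-d)-T_0\bar B>0$. Let $X_n=q(nT)$, and let $I_n$ indicate the event $\hat F_{\max}[n]<F_{\max}-\zeta$.

If $I_n=0$, the next round has $\hat Q\ge Q-\zeta$ and so $r\ge R_0-\zeta$. If also $X_n\ge TS$, part 2 bounds the conditional mean increment of $X_n$ by

$$
T\bar B+T_r\bar A-T_r(R_0-\zeta)=-a .
$$

Apply Lemma 2 with $H=TS$, $C=T(\Lambda+S)$ and $K=a+C$. By the last paragraph of the proof of Lemma 1, $\pi$ is arbitrarily small for large $m$. Together with (8) and the bounded change of $\|x\|_1$ within a round, this proves (1).

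Finally, (4) gives $T_r\delta_2>\Lambda T_0\ge\bar BT_0$, which proves the last claim. ∎

### B. Proof of Proposition 2

Let $\varepsilon$ be uniform on $[-1,1]$, let $A$ be uniform on $[0,2]$, and let $B\equiv59-2\cdot10^{-4}$. Take

$$
\begin{gathered}
s=1,\quad c=10,\quad x^{\min}=20,\quad x^{\rm c}=110,\quad x^{\max}=120,\quad\alpha=\tfrac12,\quad R=60-10^{-4},\\
\delta_1=2,\quad\delta_2=10^{-4},\quad\Lambda=61,\quad k=2,\quad\gamma=0.04 .
\end{gathered}
$$

Then $Q=60$ and $d=R-\delta_2=Q-1/5000$. Start from $x(0)=0$, $\hat\alpha=\alpha$, $\hat R=R$ and $\hat F_{\max}=\hat\varepsilon_{\max}=0$.

*1) The hypotheses hold.* Here $M=2$, and $\xi_0$ has $x_0>176$ and $x_1=60$. Since $F\le61$, every control started from $\xi_0$ gives $x_0(1)>175$ and $x_0(2)>114$. Both exceed $x^{\rm c}$, so $\tilde R=R$, whichever estimates are used in its definition. Assumption 1, (i) and (ii) follow.

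The left side of (9) is below $237$ and the right side is $240$, so Proposition 1 gives Assumption 2. The first probe needs at most $20<B$ CAVs. Every later probe needs at most $180$ and follows at least five idle steps. Hence there is no shortfall.

As $\lambda\to0$ we have $Y\to0$, while $\kappa/(1-\rho)\ge7\gamma\min\{p,p'\}/16>0$. Fix $\lambda$ so small that (iii) holds and $Y\le10^{-9}$.

*2) Admitting CAVs loses capacity.* Call a round *accurate* if its updated estimates satisfy $\|e\|_2\le10^{-3}$. In such a round, $\hat Q\le60.001$ and $\hat\alpha\ge0.4995$, so $\hat x^{\rm c}\le110.11$; also $\hat f\le60.06$. Call $\tau$ *active* if it is a release step of an accurate round and $b(\tau)>0$. For active $\tau$, (12) gives

$$
x_0(\tau+2)\le230.3-F(\tau)-F(\tau+1).
$$

Since $T_3>s$, all samples of a round precede its release steps. Thus the event that $\tau$ is active is independent of $\varepsilon(\tau)$ and $\varepsilon(\tau+1)$.

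With probability $1/16$, both of these noise values are at least $1/2$. In that case one of $x_0(\tau),x_0(\tau+1),x_0(\tau+2)$ is below $109.8$. Indeed, if the first two are not, both outflows exceed $60.3$, and so $x_0(\tau+2)<109.7$. At a queue below $109.8$ we have $Q-f\ge0.1$.

Let $J(t)$ be the expected number of active steps $\tau\le t-3$. Always $Q-f\ge0$, and each time belongs to at most three triples $\{\tau,\tau+1,\tau+2\}$. Conservation of vehicles therefore gives

$$
\mathrm E\|x(t)\|_1=\sum_{\tau<t}\mathrm E[Q-f(x_0(\tau))]-\frac t{5000}\ \ge\ \frac{J(t)}{480}-\frac t{5000}.
$$

If $J(t)\ge t/5$, the right side exceeds $t/5000$.

*3) Not admitting CAVs leaves them waiting.* Suppose instead that $J(t)<t/5$. Probes occupy a fraction $6/T<10^{-3}$ of all steps. By (6) and Markov's inequality, the long-run expected fraction of inaccurate rounds is at most $10^{-3}$. So, for large $t$, the expected number of steps before $t$ with $b>0$ is at most $0.21t$. Since $b\le S=240$,

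$$
\mathrm E\,q(t)\ge58t-240\cdot0.21t>t .
$$

In both cases $\mathrm E\|x(t)\|_1\ge t/5000$. ∎
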